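\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ls}{\mathcal L}
\newcommand{\D}{\mathcal D}
\newcommand{\bus}{\mathsf{bus}}
\newcommand{\word}{\mathsf{word}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Next-token Prediction Capacity of Deep Transformers:\\ Sharp Asymptotics for Real and Quantized Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The next-token prediction capacity of a language model is the largest number of contexts on which it can interpolate arbitrary next-token distributions. It is known up to a constant for one-layer transformers whose output matrix holds a constant share of the parameters. We determine it, with the exact leading constant, for deep decoder-only transformers. Suppose the model has $L$ layers, $H$ heads per layer, width $d$, vocabulary size $\zeta$, and $k$ non-embedding weights. If $\zeta$ is small compared with $d$ and $LH$, the capacity is asymptotic to $k/(\zeta-1)$, however the weights are divided between attention and feedforward sub-layers. If $LH\ll\zeta\ll d$, the query and key weights drop out of this count. If $\zeta\ge d+2$, the capacity is asymptotic to $d$. We also prove a sharp law for quantized models that holds for large vocabularies. With $q$ levels per weight, the worst-case cross-entropy on $D$ tokens, arranged in long documents, is $(D\log\zeta-k\log q)_++o(k\log q)$. Both results come from showing that a transformer can read back all but a vanishing fraction of its own weights.
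\end{abstract}

\section{Introduction}

How much of a transformer is available for storing data? Experiments suggest that the answer depends on the number of weights and very little on where they sit. The loss is nearly insensitive to the shape of the model \cite{kaplan}, and trained models retain between two and four bits per parameter \cite{allenzhu,morris}. It is not obvious that a law of this kind should hold. A weight in an early layer reaches the output only through all the later layers. A query weight acts only through attention probabilities. Some weights must also be spent on recognizing the input.

Madden, Fox, and Thrampoulidis \cite{mft} made the question precise by defining next-token prediction capacity. A distribution on $\zeta$ tokens has $\zeta-1$ degrees of freedom, so a smooth model with $k$ parameters has capacity at most $k/(\zeta-1)$. They proved that a one-layer transformer with $m$ neurons has capacity at least $m$. Their proof stores all the data in an $m\times\zeta$ output matrix, so the bounds match only when that matrix is a constant fraction of the model. They left open the case of multi-layer transformers, and of models whose parameters lie mostly outside the feedforward neural network (FNN).

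We answer both questions asymptotically, with the sharp constant. A transformer can be wired as a read-only memory. Given an address in the residual stream, it returns the corresponding entries of its own query, key, value, output, or FNN matrices, and the wiring uses a vanishing fraction of the weights. The entries are returned as they are, so the construction also works when they take only $q$ values.

\subsection{Results}

Consider $L$ blocks of width $d=Hd_0$, each with $H$ heads of dimension $d_0$ and $m\ge0$ neurons. Put
\begin{equation}\label{eq:k}
k=L(4d^2+2md),\qquad k_0=L(2d^2+2md).
\end{equation}
Thus $k$ counts the entries of all block matrices, and $k_0$ omits queries and keys. We let $L,H,d_0\to\infty$ under the mild conditions of Definition~\ref{def:regular}. Table~\ref{table} summarizes the results.

\begin{table}[ht]
\centering
\caption{Capacity of a Deep Transformer, up to a Factor $1+o(1)$}\label{table}
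\begin{tabular}{l|l|l|c|l}
\hline
Weights & Targets & Vocabulary & Contexts & \\
\hline
real & distributions & $\zeta=o(\min\{d,LH\})$ & $k/(\zeta-1)$ & Theorem~\ref{thm:main}\\
real & distributions & $LH=o(\zeta)$, $\zeta=o(d)$ & $k_0/(\zeta-1)$ & Theorem~\ref{thm:main}\\
real & distributions & $\zeta\ge d+2$ & $d$ & Theorem~\ref{thm:main}\\
$q$ levels & tokens & $\zeta=k^{\Theta(1)}$, see \eqref{eq:poly} & $k\log q/\log\zeta$ & Theorem~\ref{thm:quant}\\
\hline
\end{tabular}
\end{table}

The lower bounds hold for every list of contexts, and they include attention-only models. For the usual ratio $m=4d$, the first row is $12Ld^2/(\zeta-1)$, compared with the one-layer bound of $4d$. The second row identifies a bottleneck in attention: queries and keys stop contributing once the vocabulary is much larger than the total number of heads. The first three rows also give the empirical capacity, for which the general upper bound of \cite{mft} loses a factor of at least two. Theorem~\ref{thm:corpus} turns the last row into a formula for the worst-case cross-entropy on a corpus.

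These results concern what the architecture can represent. Activations are computed exactly, and the $o(k)$ wiring weights may be large. In the quantized setting they are real constants that do not depend on the data. We do not determine the constant in the boundary cases $\zeta\asymp LH$ and $\zeta\asymp d$ with $\zeta\le d+1$.

\subsection{Related Work}

\subsubsection{Memory capacity}
The subject goes back to Cover \cite{cover} and Baum \cite{baum}. For FNNs with real labels, the number of parameters needed is known up to a constant \cite{sontag,bubeck,mt,madden}. With discrete labels and high precision, deep ReLU networks need only about $\sqrt n$ parameters for $n$ separated points \cite{vardi,yangyang}.

Kim et al.\ \cite{kim} and Kajitsuka and Sato \cite{ks} carried the square-root bound to transformers, up to logarithmic factors. Their data are stored in FNN weights of very high precision. Mahdavi et al.\ \cite{mahdavi} and Dana et al.\ \cite{dana} studied a single attention layer. The latter fit $Hd_0+d$ contexts by solving for the output matrices of the heads. Nichani et al.\ \cite{nichani} proved that one-layer transformers with random embeddings store a number of facts linear in their size, up to logarithms. Dugan et al.\ \cite{dugan} and Garcia et al.\ \cite{garcia} built FNN sub-layers that attain the optimal order. These works do not give a sharp constant, or show that query and key weights store as much as the others. The obstruction at $\zeta\ge d+2$ is the softmax bottleneck of Yang et al.\ \cite{mos}; see also \cite{dana}.

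\subsubsection{Measurements}
Allen-Zhu and Li \cite{allenzhu} measured about 2 bits per parameter, and Morris et al.\ \cite{morris} about 3.6. Basareh et al.\ \cite{basareh} found that measured capacity depends strongly on the training protocol, and that it grew sublinearly with depth at small width. In our regime, the representable capacity is linear in depth and uses the full precision of the weights.

\subsubsection{Borrowed techniques}
Spending almost all resources on a table and almost none on control is Lupanov's strategy for circuit synthesis \cite{lupanov}. Huben and Morris \cite{huben} used masked heads to simulate neurons, and Lemma~\ref{lma:head} is a variant of their idea. Giannou et al.\ \cite{giannou} programmed transformers as computers whose memory is the input sequence. We also use fingerprints \cite{kr}, B-trees \cite{btree}, hashing modulo a small prime \cite{fks}, and heavy edges in trees \cite{st}. Reducing a context to one scalar, and the dimension count with its o-minimal refinement, follow \cite{mft}.

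\subsection{Organization}

Sections~\ref{sec:prelims} and~\ref{sec:model} give the definitions and the model. Section~\ref{sec:upper} proves the upper bounds. Section~\ref{sec:lower} constructs the memory and proves the matching lower bounds. Section~\ref{sec:quant} treats quantized weights, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelims}

We write $[n]=\{1,\dots,n\}$, $e_a$ for a coordinate vector, $\phi$ for softmax, and $\sigma(x)=1/(1+e^{-x})$. The symbol $\one$ is a vector of ones, and $\one[\cdot]$ is an indicator. A context is a finite, possibly empty, sequence $\alpha$ over $[\zeta]$, where $\zeta\ge2$. A model $h_\theta$ maps contexts to strictly positive distributions on $[\zeta]$. Such a distribution $p$ is determined by its \emph{reduced logits} $(\log(p_\gamma/p_\zeta))_{\gamma<\zeta}\in\R^{\zeta-1}$.

A corpus is a list of documents $\beta=(\beta^1,\dots,\beta^N)$. Its unique contexts are the distinct proper prefixes of the documents, and its loss is
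\[
\ls(\beta,h_\theta)=-\sum_{j=1}^N\sum_{i=1}^{|\beta^j|}\log h_\theta(\beta^j_i\mid\beta^j_1,\dots,\beta^j_{i-1}).
\]
The \emph{entropy bound} is the loss of the empirical next-token distributions $\hat p$. The excess of $\ls$ over it is a sum, with positive integer weights, of the divergences $\mathrm{KL}(\hat p(\cdot\mid\alpha)\,\|\,h_\theta(\alpha))$ over the unique contexts.

\begin{definition}[\cite{mft}]
The \textbf{capacity} is the largest $n$ such that any $n$ distinct contexts can be mapped by some $h_\theta$ to any $n$ strictly positive distributions. The \textbf{empirical capacity} is the largest $n$ such that $\inf_\theta\ls$ equals the entropy bound for every corpus with at most $n$ unique contexts.
\end{definition}

Approximating $\hat p$ by positive distributions shows that the capacity is at most the empirical capacity.

We use two facts about dimension. First, a locally Lipschitz image of $\R^a$ in $\R^b$ has measure zero if $a<b$. Second, a set of measure zero that is definable in an o-minimal expansion of the real field is nowhere dense \cite{dries}. Call a function \emph{tame} if it is definable in such a structure that also defines $\exp$. ReLU, GELU, and SiLU are tame \cite{speissegger}.

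\section{Transformer Model}\label{sec:model}

A start token $\alpha_0=0$ is prepended to the context. Position $i\ge0$ begins with $x_i=z_{\alpha_i}+u_i\in\R^d$, where the token vectors $z_\gamma$ and position vectors $u_i$ are parameters. As in \cite{mft}, there is a position vector for every $i$. Each of the $L$ blocks has its own weights and applies
\begin{align*}
x_i&\leftarrow x_i+\sum_{h=1}^H O_h\sum_{j=0}^i\phi\big((\langle Q_hx_i,K_hx_{j'}\rangle)_{j'=0}^i\big)_j\,V_hx_j,\\
x_i&\leftarrow x_i+W'\psi(Wx_i+b).
\end{align*}
Here $Q_h,K_h,V_h,O_h^\top\in\R^{d_0\times d}$, $W,W'^\top\in\R^{m\times d}$, and $d=Hd_0$. The output is $h_\theta(\alpha)=\phi(Ex_{|\alpha|}+b_E)$ with $E\in\R^{\zeta\times d}$.

We assume that $\psi$ is locally Lipschitz, that $\psi(x)\to0$ as $x\to-\infty$, and that $\psi$ is differentiable at some $\eta$ with $\psi(\eta)\psi'(\eta)\ne0$. ReLU, GELU, and SiLU qualify. Remark~\ref{rem:variants} covers normalization and gating.

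\begin{definition}\label{def:regular}
A sequence of architectures is \textbf{regular} if $L,H,d_0\to\infty$, $d_0=o(LH)$, and $\log k=O(\log d)$.
\end{definition}

All asymptotic statements refer to a regular sequence and hold for its sufficiently late members. No $o(\cdot)$ term in a count of weights or blocks depends on the data. We will often use that $H$, $d_0$, and $\sqrt d\le\max\{H,d_0\}$ are all $o(LH)$ and $o(d)$.

\section{Upper Bounds}\label{sec:upper}

The first bound below counts parameters, and the third is the softmax bottleneck. The second uses the fact that a head produces only a few attention probabilities on a short context.

\begin{theorem}\label{thm:upper}
The capacity is at most
\begin{enumerate}
\item[(i)] $(1+o(1))k/(\zeta-1)$ if $\zeta=o(d)$;
\item[(ii)] $(1+o(1))k_0/(\zeta-1)$ if $\zeta=o(d)$ and $LH=o(\zeta)$;
\item[(iii)] $d+1$ if $\zeta\ge d+2$.
\end{enumerate}
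If $\psi$ is tame, the same bounds hold for the empirical capacity.
\end{theorem}

\begin{proof}
Let $\mathcal A$ consist of the first $n$ contexts in order of length. It is closed under prefixes, and its longest member has length $T\le\lceil\log n/\log\zeta\rceil$. Let $G(\theta)\in\R^{n(\zeta-1)}$ list the reduced logits on $\mathcal A$. Fix $\epsilon\in(0,1)$.

In (i), take $n=\lceil(1+\epsilon)k/(\zeta-1)\rceil$. Besides the block matrices, $G$ depends on
\[
Lm+d(\zeta+1)+d(T+1)+(d+1)\zeta=o(k)
\]
parameters. Since $G$ is locally Lipschitz, its image has measure zero.

In (ii), take $n=\lceil(1+\epsilon)k_0/(\zeta-1)\rceil$. Since $\zeta\ge\sqrt d$, we have $T=O(1)$. By causality, each attention vector computed on $\mathcal A$ is the one at the last position of some member of $\mathcal A$. These vectors have at most $nTLH=o(n\zeta)$ free coordinates in total. The value of $G$ is a locally Lipschitz function of these coordinates and of the $k_0+o(k)$ parameters other than queries and keys. As $k\le2k_0$, that is fewer than $n(\zeta-1)$ variables, so the image again has measure zero.

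In (iii), take $n=d+2$. For each $\theta$, all reduced logits lie in an affine subspace of dimension at most $d$. So the image consists of affinely dependent $n$-tuples. These form a closed, nowhere dense set because $\zeta-1\ge d+1$.

In each case the capacity is less than $n$. If $\psi$ is tame, the image is definable and hence nowhere dense. Choose positive rational distributions on $\mathcal A$ whose reduced logits lie outside its closure. Take as documents the sequences $(\alpha,\gamma)\notin\mathcal A$ with $\alpha\in\mathcal A$. Repeat each in proportion to the product of the chosen probabilities along it. This corpus has unique contexts $\mathcal A$ and the chosen empirical distributions. Its excess loss is therefore bounded away from zero.
\end{proof}

\section{Deep Transformer Next-token Prediction Capacity}\label{sec:lower}

The construction has four stages:
\begin{enumerate}
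\item one head maps the context to an integer;
\item a search tree maps the integer to an address;
\item the bulk of the network returns the weights at that address;
\item a few blocks decode those weights into logits.
\end{enumerate}
All stages but the third use $o(L)$ blocks. They use attention alone, which is why $m$ is unrestricted.

\subsection{Computing with Self-attention}

We first fix the sense in which we take limits. Let $\mathcal P$ be a finite prefix-closed set of contexts, and let $\D$ be a compact space of data sets. A \emph{state} assigns a vector $x(y,\alpha)\in\R^d$ to each $y\in\D$ and $\alpha\in\mathcal P$, continuously in $y$. It represents the residual stream at the last position of $\alpha$. By causality, a sub-layer maps states to states.

Some entries of the block matrices are designated as \emph{cells}. The weight in a cell is its \emph{content}, a prescribed continuous function of $y$, times a scale shared by the cells of that matrix. The scales and all other block parameters are independent of $y$. Given the initial state, the depth, and the cells with their contents, a state is \emph{reachable} if it is a uniform limit of states computed by such networks.

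Uniform limits of reachable states are reachable. Applying a further sub-layer to a reachable state gives a reachable state, by uniform continuity on compact sets. We may therefore analyze each sub-layer on the exact limit of the preceding ones.

A \emph{register} is a set of coordinates. All our states vanish at the empty context, that is, at position $0$. At positions $i\ge1$, three registers hold $1$, $i$, and $i^2$. Descriptions of registers refer to these positions, where affine maps can be implemented as linear ones. Unused heads and neurons have zero output weights.

\begin{lemma}\label{lma:id}
Given at most $n$ distinct nonempty contexts of length at most $T$, let $P>\max\{\zeta,n^2T\}$ be prime. There are $P-1$ position embeddings, depending only on $P$ and $T$, and a fixed head that computes an integer $t(\alpha)\in[0,T\zeta P]$ whenever $|\alpha|\le T$. For at least one of these embeddings, $t$ is injective on the given contexts.
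\end{lemma}

\begin{proof}
For $\xi\in[P-1]$, put $\lambda_j=\xi^j\bmod P$ and $t(\alpha)=\sum_j\lambda_j\alpha_j$. Distinct contexts give distinct polynomials $\sum_j\alpha_jX^j$ over $\mathbb F_P$. So at most $\binom n2T<P-1$ values of $\xi$ produce a collision.

Let $z_\gamma$ hold $\gamma$, and let $u_0=0$. For $1\le i\le T$, let $u_i$ hold $1$, $i$, $i^2$, $\log\lambda_i$, and $\log\Lambda_i$, where $\Lambda_i=TP-\sum_{j=1}^i\lambda_j>0$. A head can then have scores $\log\lambda_j-\log\Lambda_i$ for $j\ge1$ and $0$ for $j=0$. It gives position $j\ge1$ probability $\lambda_j/(TP)$. Take $TP\alpha_j$ as the value.
\end{proof}

From now on, each head chooses between its own position and the start token.

\begin{lemma}\label{lma:head}
Let $\ell$ be a linear form with values in $\frac12\mathbb Z$ on the current state. Let $V$, $O$, and $Q',K'\in\R^{(d_0-3)\times d}$ be given. By adding three rows to $Q'$ and $K'$, we obtain heads whose outputs converge uniformly to $g(x)OVx$, where
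\[
g(x)=\begin{cases}1&\text{if }\ell(x)>0,\\ \sigma(\langle Q'x,K'x\rangle)&\text{if }\ell(x)=0,\\ 0&\text{if }\ell(x)<0.\end{cases}
\]
\end{lemma}

\begin{proof}
For $i,j\ge1$, let $Qx_i=(R,-Ri,R\ell(x_i),Q'x_i)$ and $Kx_j=(j^2,j,1,K'x_j)$. Position $0$ has score and value zero. Position $j\ge1$ has score
\[
s_{ij}=Rj(j-i)+R\ell(x_i)+\langle Q'x_i,K'x_j\rangle.
\]
For $0<j<i$ we have $s_{ij}\le s_{ii}-R+O(1)$. Hence the output is $\sigma(s_{ii})OVx_i+o(1)$ as $R\to\infty$. The convergence is uniform because $|\ell|\ge\frac12$ wherever $\ell\neq0$.
\end{proof}

Consequently, we can perform updates
\begin{equation}\label{eq:op}
x\leftarrow x+\sum_h g_h(x)C_hx,
\end{equation}
where each $g_h$ is $1$, $\one[\ell_h\ge0]$, $\one[\ell_h=0]$, or $\sigma(\ell_h)$, and $\ell_h$ is an affine form with integer values on the state. For the inequality, apply Lemma~\ref{lma:head} to $\ell_h+\frac12$. An equality is a difference of two inequalities. For $\sigma(\ell_h)$, take $\ell=0$, $Q'x=\ell_h(x)e_1$, and $K'x=e_1$. A term of rank $\rho$ needs $\lceil\rho/d_0\rceil$ heads, or twice that for an equality.

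An update with at most $H$ heads fits in one block. If the coordinates it reads are disjoint from those it writes, its heads can be spread over consecutive blocks. Such an update with $o(LH)$ heads takes $o(L)$ blocks, and we call it \emph{cheap}. Clearing any set of registers takes one block.

\subsection{Reading the Weights}

Fix a \emph{word length} $w$ that is a multiple of $d_0$ and satisfies $\sqrt d\le w=o(d)$. Let $k_*$ be $k_0$ or $k$, where the choice $k_*=k$ is allowed only if $w=o(LH)$.

We divide the stream as follows. There are boundedly many scalar registers, sixteen of which form the \emph{address register}. There are four \emph{selectors}, $S_Q,S_K\in\R^{d_0-3}$ and $S_V,S\in\R^{d_0}$. There are three registers of length $w$: the \emph{word register}, the \emph{result register}, and $Y$. The \emph{bus} takes $d'$ of the remaining coordinates, where $d'$ is the largest multiple of $w$ that fits. Thus $d'=(1-o(1))d$. The selectors, $Y$, and the bus are scratch space and are zero between reads.

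\begin{lemma}\label{lma:memory}
Suppose $Mw\le k$. There is a sequence of $LMw/k_*+o(L)$ blocks containing $M$ disjoint lists of $w$ cells, called words, with addresses $A_1,\dots,A_M\in\{0,\dots,k^2\}^{16}$, such that the following holds for any contents. Suppose that a reachable state has, for every data set and nonempty context, some $A_\mu$ in the address register and zero in the word register. Then appending these blocks makes reachable the state that differs only by holding the contents of word $\mu$ in the word register.
\end{lemma}

\begin{proof}
The sequence consists of a preparation, a run of \emph{memory blocks}, and a cleanup.

\emph{Groups.} Divide the heads of the memory blocks into \emph{squads} of $w/d_0$ heads, and the neurons into \emph{teams} of $w$ neurons. If $k_*=k$, also divide the squads into teams of $d_0$ squads, so that a team has $w$ heads. Squads and teams may span several blocks. Discard the heads and neurons left over.

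A group of type 1, 2, or 3 is a single unit (head or neuron), a squad, or a team, respectively. Give all groups distinct numbers in $[k]$. For a given unit, let $g_\nu$ be the number of its group of type $\nu$, or $0$ if there is none. Nine address entries form three triples $(x_{\nu0},x_{\nu1},x_{\nu2})$, and the unit uses the linear form
\[
\ell(x)=-\sum_{\nu=1}^3\big(g_\nu^2x_{\nu0}-2g_\nu x_{\nu1}+x_{\nu2}\big).
\]
To activate group $g$ of type $\nu$, set triple $\nu$ to $(1,g,g^2)$ and the other triples to zero. Then $\ell=-(g_\nu-g)^2$. This is $0$ for the units of that group and at most $-1$ for all other units.

\emph{Heads.} Let $\delta>0$. Split $Y$ into $w/d_0$ pieces of length $d_0$, one for each place in a squad. One further address entry is a flag $f\in\{0,1\}$. For a head whose squad has place $p\in[d_0]$ in its team, apply Lemma~\ref{lma:head} with the form $\ell$ above and
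\[
Q'x=\delta\hat Q\,\bus+S_Q,\qquad K'x=\delta\hat K\,\bus+S_K,\qquad Vx=\delta^2\hat V\,\bus+S_V+fe_p.
\]
The matrix $O$ sends $v\in\R^{d_0}$ to $v$ in this head's piece of $Y$ and to $\delta\hat Ov$ on the bus. The entries of $\hat Q,\hat K\in\R^{(d_0-3)\times d'}$ and $\hat V,\hat O^\top\in\R^{d_0\times d'}$ are cell contents. If $k_*=k_0$, set $\hat Q=\hat K=0$ and omit $fe_p$.

\emph{Neurons.} A neuron has bias $-R$ and, at positions $i\ge1$, preactivation
\[
R\ell(x)+\eta+\delta\langle\hat u,\bus\rangle.
\]
Its output weights are $1$ in the coordinate of $Y$ given by its place in its team, and $\delta\hat v$ on the bus. The entries of $\hat u,\hat v\in\R^{d'}$ are cell contents. As $R\to\infty$, its activation tends to zero at position $0$ and whenever it is inactive.

\emph{Words.} Take the limits $R\to\infty$ with $\delta$ fixed, so that only active units contribute. Split the bus into $d'/w$ segments of length $w$. The following table partitions the cells into words and shows how to read each word. The active group is the one named in the first column, and inputs that are not listed are zero. The first two rows are absent if $k_*=k_0$. The error terms refer to $\delta\to0$ with the architecture fixed.
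\begin{center}\small
\begin{tabular}{l|l|l}
Word & Inputs & After the memory blocks\\
\hline
entry $(c,a)$ of $\hat Q$ across a team & $\bus=e_a$, $S_K=e_c$, $f=1$ & $Y=\frac12\one+\frac\delta4\word+o(\delta)$\\[2pt]
entry $(c,a)$ of $\hat K$ across a team & $\bus=e_a$, $S_Q=e_c$, $f=1$ & $Y=\frac12\one+\frac\delta4\word+o(\delta)$\\[2pt]
column $a$ of $\hat V$ across a squad & $\bus=e_a$ & $Y=\frac{\delta^2}2\word+o(\delta^2)$\\[2pt]
entry $a$ of $\hat u$ across a team & $\bus=e_a$ & $Y=\psi(\eta)\one+\delta\psi'(\eta)\word+o(\delta)$\\[2pt]
a segment of $\hat Oe_c$ in one head & $S_V=e_c$ & $\bus=\frac\delta2\hat Oe_c$\\[2pt]
a segment of $\hat v$ in one neuron & none & $\bus=\delta\psi(\eta)\hat v$
\end{tabular}
\end{center}

We verify the last column. The memory blocks write only to $Y$ and the bus, and they never read $Y$. Every write to the bus carries a factor $\delta$. So in the first four rows, by induction over sub-layers, the bus remains $e_a+O(\delta)$.

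In the first row, an active head has $\langle Q'x,K'x\rangle=\delta\hat Q_{ca}+O(\delta^2)$ and $Vx=e_p+O(\delta^2)$. It adds $(\frac12+\frac\delta4\hat Q_{ca})e_p+O(\delta^2)$ to its piece of $Y$. The main terms of the $w$ heads occupy distinct coordinates, which gives the claim. The second row is symmetric. In the third row, the score is $O(\delta^2)$ and the value is $\delta^2\hat Ve_a+O(\delta^3)$. The fourth row follows from differentiability at $\eta$. In the last two rows, the only active unit sees an empty bus, and the formulas are exact. All errors are uniform because the contents are bounded on $\D$.

\emph{Preparation.} Four address entries specify the selectors, each of which is zero or a coordinate vector. Equality tests produce them with $O(d_0)$ heads. A fifth entry specifies which piece of length $d_0$ of the bus receives a copy of $S$. This produces $e_a$ with at most $2H$ heads. Both updates are cheap.

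\emph{Cleanup.} By the table, one of at most $3+2d'/w$ affine maps of $(Y,\bus)$ equals $\word+o(1)$. These maps have rank at most $w$ and depend on $\delta$ but not on the contents. The last address entry selects the map, and we write its value to the word register. This needs $O((d'/w)(w/d_0))=O(H)$ heads. Then we clear the scratch space. Letting $\delta\to0$ gives the required state. The address has $9+1+5+1=16$ entries.

\emph{Counting.} A head has $(4d_0-6)d'$ cells if $k_*=k$ and $2d_0d'$ cells otherwise. A neuron has $2d'$ cells. So a block has $(1-o(1))k_*/L$ cells. We discarded $o(LH)$ heads and fewer than $w$ neurons, which accounts for $o(k)$ cells. Hence $LMw/k_*+o(L)$ blocks provide $M$ words. Surplus cells hold zero.
\end{proof}

The address can be found at negligible cost by applying the same lemma to smaller tables.

\begin{lemma}\label{lma:search}
Suppose $Mw\le k$, and attach integer labels $0=t_1\le\dots\le t_M$ to $M$ words. If a register holds an integer $t\ge0$, then $LMw/k_*+o(L)$ blocks can load the last word whose label is at most $t$. The labels enter only through the contents of additional cells. If $t_M\le k^{O(1)}$, these contents can be taken from any given set of $q\ge2$ consecutive integers.
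\end{lemma}

\begin{proof}
Build an ordered tree above the words, level by level, with $F=\lceil d^{1/3}\rceil$ children per node. Pad an incomplete node by repeating its last child. The height is $O(\log k/\log d)=O(1)$, and there are at most $2M/F+O(1)$ internal nodes. A node inherits the label of its first child.

Store each level as a separate table by Lemma~\ref{lma:memory}, starting with the root. The word of an internal node lists the labels $t'_j$ and addresses $A'_j$ of its children. These $17F$ integers fit in $w\ge\sqrt d$ cells. They still fit if each is written as $O(\log k)$ digits in base $q$, shifted into the given set. In both cases they are affine functions of the word.

Start with the address of the root. After loading a node, clear the address register, write into it
\begin{equation}\label{eq:select}
A'_1+\sum_{j=2}^F\one[t\ge t'_j](A'_j-A'_{j-1}),
\end{equation}
and clear the word register. This selects the last child whose label is at most $t$, and it needs $O(F)=o(LH)$ heads. The internal levels contain $o(k)$ cells and so take $o(L)$ blocks.
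\end{proof}

\subsection{Interpolation from the Memory}

Storing an identifier for every context would cost a constant factor when $\zeta$ is bounded. We avoid this by letting each word describe a function that interpolates a whole bucket of contexts.

\begin{theorem}\label{thm:vector}
Fix $\epsilon>0$ and let $1\le r=o(d)$. Let $k_*=k$ if $r=o(LH)$ and $k_*=k_0$ otherwise. Suppose $nr\le(1-\epsilon)k_*$. For any distinct nonempty contexts $\alpha^1,\dots,\alpha^n$ and any $y_1^*,\dots,y_n^*\in\R^r$, there are parameters such that
\[
\rho(\alpha^i)-\rho(\varnothing)=y_i^*\quad\text{for all }i\in[n],
\]
where $\rho$ denotes $r$ fixed coordinates of the final state and $\varnothing$ is the empty context.
\end{theorem}

\begin{proof}
Choose $g\to\infty$ so slowly that $rg=o(d)$ and $g=o(LH)$, and also $rg=o(LH)$ if $k_*=k$. Let $w$ be the least multiple of $d_0$ that is at least $\max\{\sqrt d,rg\}$. This is a valid word length. Put $B=\lfloor w/r\rfloor$. Then $Br=(1-o(1))w$ and $B\le g+\sqrt d+d_0=o(LH)$.

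Let $\D$ be the closed unit ball around $y^*$ in $\R^{nr}$, and let $\mathcal P$ be the set of prefixes of the contexts. Compute an injective $t$ by Lemma~\ref{lma:id}. Sort the contexts by $t$ and cut the list into $M=\lceil n/B\rceil$ buckets of size at most $B$. For each $y\in\D$ and each bucket, choose $c_1,\dots,c_B\in\R^r$ such that
\begin{equation}\label{eq:cauchy}
\sum_{j=1}^B\sigma(t(\alpha^i)+j)\,c_j=y_i\quad\text{for all $\alpha^i$ in the bucket}.
\end{equation}
Since $\sigma(t+j)=e^t/(e^t+e^{-j})$, the matrix of this system is a Cauchy matrix with rescaled rows. It has full row rank, so the $c_j$ can be chosen linearly in $y$.

Store $(c_1,\dots,c_B)$ as a word. Label it with the least value of $t$ in the bucket, or with $0$ for the first bucket. Then $Mw\le(1+o(1))nr+w\le(1-\epsilon/2)k_*$. Load the correct word by Lemma~\ref{lma:search}. Write the left side of \eqref{eq:cauchy} to the result register, using \eqref{eq:op}. This needs $B\lceil r/d_0\rceil\le B+H=o(LH)$ heads. In total we use fewer than $L$ blocks, and the remaining blocks are identities.

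We have reached a state with $\rho(\alpha^i)=y_i$ and $\rho(\varnothing)=0$. Hence there are actual networks, depending continuously on $y\in\D$, for which $\Phi(y)=(\rho(\alpha^i)-\rho(\varnothing))_{i\in[n]}$ satisfies $\|\Phi(y)-y\|\le1$. The map $y\mapsto y^*+y-\Phi(y)$ sends $\D$ into itself. By Brouwer's theorem it has a fixed point, and there $\Phi(y)=y^*$.
\end{proof}

\begin{theorem}\label{thm:main}
Along any regular sequence of architectures, the capacity is
\[
(1+o(1))\cdot\begin{cases}
L(4d^2+2md)/(\zeta-1)&\text{if }\zeta=o(\min\{d,LH\}),\\
L(2d^2+2md)/(\zeta-1)&\text{if }LH=o(\zeta)\text{ and }\zeta=o(d),\\
d&\text{if }\zeta\ge d+2.
\end{cases}
\]
If $\psi$ is tame, the same holds for the empirical capacity.
\end{theorem}

\begin{proof}
The upper bounds are Theorem~\ref{thm:upper}. In the first two cases, apply Theorem~\ref{thm:vector} with $r=\zeta-1$. Let $y_i^*$ be the target reduced logits of $\alpha^i$ minus those of $\varnothing$, taking the latter to be zero if $\varnothing$ is not in the list. Let $E$ output $(\rho,0)$, and choose $b_E$ to give the right logits at $\varnothing$. All targets are then met.

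In the third case, let $w$ be the least valid word length and let $n\le d'$. Assign the nonempty contexts distinct coordinates $a$ of the bus. Give each context its own word, holding the two integers that specify $e_a$ in the preparation step of Lemma~\ref{lma:memory}. Since $nw=o(k)$, Lemmas~\ref{lma:id} and~\ref{lma:search} and that step reach a state with these distinct coordinate vectors on the bus. In a close enough actual network, the final states of these contexts and of $\varnothing$ are affinely independent. So $E$ and $b_E$ can map them to arbitrary logits.
\end{proof}

The experiments of \cite{mft} suggest that training succeeds once interpolation is possible. In the lazy regime of Chizat et al.\ \cite{chizat}, a standard argument gives this all the way up to the thresholds of Theorem~\ref{thm:main}. It gives no bound on the scale or the time required.

\begin{corollary}
Let $\psi$ be real analytic, and fix a corpus whose number of unique contexts is at most the capacity. Let $G(\theta)$ list the reduced logits on these contexts. For almost every $\theta_0$, the Jacobian $J$ of $G$ at $\theta_0$ has full row rank. For such $\theta_0$, any $\epsilon>0$, and all large enough $\kappa$, gradient flow from $\theta_0$ on the loss of the logits $\kappa(G(\theta)-G(\theta_0))$ comes within $\epsilon$ of the entropy bound.
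\end{corollary}

\begin{proof}
The map $G$ is analytic and surjective. By Sard's theorem, some maximal minor of its Jacobian is nonzero somewhere, and hence almost everywhere. Substitute $\theta=\theta_0+v/\kappa$, which only rescales time in the flow. As $\kappa\to\infty$, the loss converges locally in $C^2$ to the loss of the logits $Jv$. That function is convex and its infimum is the entropy bound, so its gradient flow comes within $\epsilon/2$ of the bound in finite time. The flows converge on this time interval.
\end{proof}

\begin{remark}[Large vocabularies]
Any locally Lipschitz output map with $k'$ parameters that reads a $d$-dimensional final state satisfies $n(\zeta-1)\le nd+k'$ at capacity $n$. So for $\zeta\ge d+2$, a Mixture of Softmaxes \cite{mos} also has capacity bounded independently of depth.

Sparse targets avoid this collapse. Suppose each target $p$ has at most $s=o(\min\{d,LH\})$ tokens in its support. As in the construction of neighborly polytopes \cite{gale}, use the logits $I(\gamma)-R\prod_{\gamma':p_{\gamma'}>0}(\gamma-\gamma')^2$, where the polynomial $I$ interpolates $\log p$ on the support. Their softmax tends to $p$ as $R\to\infty$, and they have at most $2s$ nonconstant coefficients. By Theorem~\ref{thm:vector} with $r=2s$, the entropy bound is approached on any $(1-\epsilon)k/(2s)$ such contexts, for every $\zeta$.
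\end{remark}

\begin{remark}[Normalization and gating]\label{rem:variants}
To allow RMS normalization before the sub-layers and the output, reserve one coordinate with value $\Gamma$ at every position and use the gain $\Gamma/\sqrt d$. As $\Gamma\to\infty$, normalization tends to the identity on the other coordinates, uniformly on bounded sets. So the same states are reachable.

For gated FNNs, replace $2md$ by $3md$ in \eqref{eq:k}. Let the extra linear factor of a neuron be $f+\delta^2\langle\hat u',\bus\rangle$. With $f=1$, the two neuron rows of the table are unchanged. With $f=0$ and $\bus=e_a$, a team returns its entries $\hat u'_a$ as $Y=\delta^2\psi(\eta)\word+o(\delta^2)$.
\end{remark}

\section{Quantized Weights}\label{sec:quant}

We now count bits. Let $\Sigma$ be a set of $q\ge2$ consecutive integers containing $0$, such as $\{-1,0,1\}$. Let $T$ bound the context length. Throughout this section, assume in addition that
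\begin{equation}\label{eq:poly}
\log k=O(\log\min\{H,\zeta\}),\qquad\log(T\zeta q)=O(\log k).
\end{equation}
In particular, $\zeta$ may be much larger than $d$.

\begin{definition}
A \textbf{$q$-level class} is a set of networks with a common architecture and the following form. All but $o(k)$ entries of the block matrices range over $\Sigma$ times a fixed scale for each matrix. The position embedding ranges over a fixed list of size $k^{O(1)}$. All other parameters are the same throughout the class.
\end{definition}

Keeping a small fraction of the weights in high precision is common in practice \cite{dettmers}. Here those weights carry no data, so a $q$-level class $\mathcal C$ satisfies
\begin{equation}\label{eq:size}
\log|\mathcal C|\le k\log q+O(\log k).
\end{equation}

\begin{theorem}\label{thm:quant}
Fix $\epsilon\in(0,1)$ and let $n=\lfloor(1-\epsilon)k\log q/\log\zeta\rfloor$. There is a $q$-level class with the following property. For any list of at most $n$ distinct nonempty contexts of length at most $T$, with any prescribed next tokens, some member gives each prescribed token probability at least $1-1/k$. On these contexts it gives every token probability at least $k^{-O(1)}$.

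Conversely, no $q$-level class can realize all choices of most likely next token on any list of $(1+\epsilon)k\log q/\log\zeta$ or more contexts.
\end{theorem}

\begin{proof}
The converse follows from \eqref{eq:size} by counting the choices of tokens.

For the construction, let $\mathcal P$ contain all contexts of length at most $T$, and let $\D$ be the finite set of all nonempty lists with prescribed tokens. Let $w$ be the least valid word length. Then $w=o(LH)$, so we may take $k_*=k$. Since $n=O(k)$, Lemma~\ref{lma:id} applies with one prime $P=k^{O(1)}$ for all lists. It gives identifiers $t\le U:=T\zeta P=k^{O(1)}$.

\emph{Records.} Sort the contexts by $t$ and cut the list into buckets of size $B$, a constant to be chosen. The product of the pairwise differences of the identifiers in a bucket has at most $B^2\log_2U$ prime factors. So some prime $\pi\le P_0=O((B^2\log U)^2)$ divides none of these differences. The residues $r_1,\dots,r_B$ of the identifiers modulo $\pi$ are then distinct. Let $\gamma_1,\dots,\gamma_B$ be the prescribed tokens. The \emph{record} of the bucket is the integer with mixed-radix digits
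\[
(\pi,r_1,\dots,r_B,\gamma_1-1,\dots,\gamma_B-1),
\]
where the first $B+1$ radices are $P_0+1$ and the others are $\zeta$. In a short bucket, the unused places have $r_j=\pi$ and $\gamma_j=1$. The label of a record is the least identifier in its bucket, or $0$ for the first record.

Written in base $q$, a record and its label occupy at most
\[
\frac{B\log\zeta+(B+1)\log(P_0+1)+\log(U+1)}{\log q}+2\le\frac{(B+C)\log\zeta}{\log q}
\]
cells. Here $C$ does not depend on $B$, because \eqref{eq:poly} gives $\log P_0=o(\log\zeta)$ and $\log(Uq)=O(\log\zeta)$. Choose $B\ge2C/\epsilon$.

Pack the labeled records into words in order, with digits shifted into $\Sigma$. Each takes $O(\log k)=o(w)$ cells, so $M$ words suffice with $Mw\le(1-\epsilon/3)k$. Repeat the last record as necessary, so that every list has the same layout. Give each word the label of its first record. Lemma~\ref{lma:search} loads the correct word in $(1-\epsilon/3)L+o(L)$ blocks. A selection as in \eqref{eq:select} extracts the correct record. It has at most $w$ terms and is cheap.

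\emph{Division.} Let registers hold integers $0\le a<H^J$ and $b\ge1$. For $j=J-1,\dots,0$, perform
\[
a\leftarrow a-H^jb\sum_{h=1}^{H-1}\one[a\ge hH^jb],
\]
and add $H^j$ times the same sum to a quotient register. Each step is an update \eqref{eq:op} with $H-1$ heads, and afterwards $0\le a<H^jb$. So division with remainder takes $J$ blocks. All our integers are at most $k^{O(B)}=H^{O(B)}$, so each division takes $O(1)$ blocks.

\emph{Decoding.} Use boundedly many divisions to recover the digits of the record and to compute $t\bmod\pi$. Then compute
\[
\gamma-1=\sum_{j=1}^B\one[t\bmod\pi=r_j](\gamma_j-1).
\]
At most one term is nonzero. Thus $\gamma$ is always a token, and it is the prescribed token on the listed contexts.

Compute the $J_0=\lceil\log\zeta/\log H\rceil=O(1)$ base-$H$ digits of $\gamma-1$, and write their indicator vectors on the bus. This takes $J_0H=o(d)$ coordinates and $O(H)$ heads. Let $b_E=0$. Let $E$ give token $\gamma'$ a logit equal to $\log(2\zeta k)$ times the number of places where the digits of $\gamma'-1$ and $\gamma-1$ agree. Then $\gamma$ has probability at least $1-1/(2k)$, and every token has probability at least $(2\zeta k)^{-J_0}/\zeta$.

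We have used fewer than $L$ blocks. By reachability, one choice of scales and non-cell weights approximates these logits as closely as we like for all lists at once. All cell contents lie in $\Sigma$, and the weights of unused blocks are $0\in\Sigma$. The remaining weights lie in $o(L)$ control blocks or are among the $o(k)$ non-cell weights of the memory blocks. So these networks belong to one $q$-level class.
\end{proof}

In a corpus, a context may have several continuations. The next proof shows that it is enough to store the most frequent one.

\begin{theorem}\label{thm:corpus}
Consider corpora of $N$ documents of length $T$, where $N\log^2k=o(k)$. There is a $q$-level class $\mathcal C$ such that
\[
\max_\beta\min_{h\in\mathcal C}\ls(\beta,h)=(NT\log\zeta-k\log q)_++o(k\log q),
\]
and no $q$-level class improves on this by more than $o(k\log q)$. If $NT\log\zeta\le(1-\epsilon)k\log q$ for a fixed $\epsilon>0$, then $\mathcal C$ can be chosen to fit every corpus to within $O(\log^2k/T)$ per token of its entropy bound.
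\end{theorem}

\begin{proof}
For every model $h$, the numbers $e^{-\ls(\beta,h)}$ sum to $1$ over the $\zeta^{NT}$ corpora. Hence $\sum_\beta\max_{h\in\mathcal C}e^{-\ls(\beta,h)}\le|\mathcal C|$. So some corpus has loss at least $NT\log\zeta-\log|\mathcal C|$ under every member of $\mathcal C$. Together with \eqref{eq:size} and $\ls\ge0$, this proves the lower bound.

For the upper bound, fix $\epsilon$ and put $\tau=\min\{T,\lfloor(1-\epsilon)k\log q/(N\log\zeta)\rfloor\}$. The corpus has at most $N\tau$ nonempty unique contexts of length less than $\tau$. Apply Theorem~\ref{thm:quant} to them, prescribing a most frequent next token for each. Make one change to the decoder: add $H\cdot\one[i\ge\tau]$ to each digit before forming its indicator vector. The limiting prediction is then uniform on contexts of length at least $\tau$, as it is on the empty context. With a close enough approximation, these contexts contribute at most $N(T-\tau+1)\log\zeta+1$ to the loss.

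On the stored contexts, the occurrences of prescribed tokens contribute $O(N\tau/k)=O(1)$ in total. Every other occurrence contributes $O(\log k)$. Whenever a document continues with a token other than the prescribed one, the number of documents sharing its prefix falls by at least half. This happens at most $\log_2N$ times per document. Therefore
\[
\ls\le N(T-\tau)\log\zeta+O(N\log^2k)\le\big(NT\log\zeta-(1-\epsilon)k\log q\big)_++O(N\log^2k).
\]
The entropy bound is nonnegative, so this proves the last claim. Letting $\epsilon\to0$ slowly proves the first.
\end{proof}

Morris et al.\ \cite{morris} observed that the loss saved on random text first follows the size of the text and then levels off. Theorem~\ref{thm:corpus} gives a curve of the same shape for optimally chosen weights, with the plateau at $\log_2q$ bits per weight.

\section{Conclusion}\label{sec:conclusion}

We determined the next-token prediction capacity of deep transformers to first order in three regimes. For small vocabularies, the parameter-counting bound is attained, and an attention weight stores as much as an FNN weight. Queries and keys cease to count when the vocabulary far exceeds the number of heads. Depth ceases to count when the vocabulary exceeds the width, unless the targets are sparse. With quantized weights and large vocabularies, the model stores asymptotically one bit of text per bit of weight.

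The boundary regimes and the sharp constant at bounded depth remain open. It also remains open whether the same thresholds can be reached with low-precision activations, or by gradient descent in polynomial time.

\end{document}
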